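# Strong completeness and faithfulness in Bayesian networks with deterministic variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables of a discrete Bayesian network are functions of their parents, the completeness of D-separation is shown to depend on the number of states. With $q$ states per variable the rule is complete for disjunctions of $q-1$ statements but not of $q$, and entailment is coNP-hard. With $d$ deterministic variables, the number of states needed to guarantee a faithful distribution is $3^{d/3}$, up to a factor $O(d)$. Finally, a new graphical rule, which takes account of the numbers of states, gives the independence facts of almost all networks with large statespaces, outside an explicit critical range.

## 1 INTRODUCTION

Geiger, Verma and Pearl (1990) studied two rules for reading independence facts from a directed acyclic graph. The first, d-separation, applies to ordinary Bayesian networks. The second, D-separation, applies when certain variables are known to be functions of their parents, the functions themselves being unknown. It remains the standard tool for such networks (see Chen and Darwiche 2024 and Mooij 2026). Both rules are sound and atomic-complete: they find exactly the entailed independence statements.

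Meek (1995) proved more about the first rule. On every fixed discrete statespace it is strongly complete, meaning that it also accounts for all entailed disjunctions, and almost every distribution is faithful. In this paper I ask what becomes of these theorems for the second rule.

They do not carry over. Let a binary variable $s$ have deterministic children $u$ and $w$. Either $u$ is constant or it determines $s$. So "$s$ is independent of $u$, or $s$ is independent of $w$ given $u$" is entailed, although neither disjunct is. I determine the length at which such disjunctions first appear, the number of states which removes them all, and the independence facts which hold for typical functions.

Earlier work is of two kinds. The first leaves the statespace free. The product construction of Geiger and Pearl (1988) applies to deterministic variables too. It refutes $k$ statements at once with $2^k$ states, and so gives a faithful distribution with doubly exponentially many. Here $2^k$ is replaced by the optimal $k+1$. For functional dependencies alone, Beeri et al. (1984) showed that a relation satisfying only the implied dependencies may need exponentially many rows. Their general upper and lower bounds differ by a square. Theorem 3 extends the idea of their upper bound to conditional independence, and Theorem 4 avoids the square-root loss for the networks it covers.

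The second kind concerns typicality. Boeken et al. (2024) extend Meek's theorem to exponential families and nonparametric classes. Determinism is a well-known exception to such results (Spirtes et al. 1993), since it confines the parameters to a negligible set. Garrabrant et al. (2024) characterize the independences which hold for all parameter values once the functions are given. To my knowledge, the independences which hold for most functions on a finite statespace have not been described.

## 2 COMPLETENESS ON A FIXED STATESPACE

Let $G$ be a directed acyclic graph on a set $V$ of $n$ variables, with a designated subset $D$ of **deterministic** vertices, each having at least one parent. The others are **chance** vertices. Write $pa(v)$ for the parents of $v$ and $fa(v)=\{v\}\cup pa(v)$ for its family; for sets take unions. Variable $v$ has $q_v\ge2$ states, its value is $X_v$, and $q(S)=\prod_{v\in S}q_v$.

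A **system** $f$ gives each $w\in D$ a function $f_w$ of its parents. A **parameter** $\theta$ gives each chance vertex a conditional probability table. Together they define a distribution $P_{f,\theta}$. A **statement** is an expression $A\perp\!\!\!\perp B\mid C$ with $A,B,C$ disjoint. A **sentence** is built from statements by $\wedge$ and $\vee$. It is **entailed** if it is true in every $P_{f,\theta}$ on the given statespace.

The closure $C^*$ is the least superset of $C$ that contains every deterministic vertex whose parents it contains. A statement is **D-separated** if $C^*$ d-separates $A\setminus C^*$ from $B\setminus C^*$, and **D-connected** otherwise. Since $X_{C^*}$ is a function of $X_C$, D-separated statements are entailed. A distribution is **faithful** if these are the only statements true in it.

D-separation is **strongly complete** for a graph and statespace if every entailed sentence follows from D-separated statements by $\wedge$- and $\vee$-introduction. This is equivalent to the existence of a faithful $P_{f,\theta}$, as one sees by considering the disjunction of all D-connected statements.

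**Theorem 1 (Short disjunctions)** *Let every variable have at least $q\ge2$ states. A disjunction of at most $q-1$ statements is entailed if and only if one of them is D-separated. With exactly $q$ states per variable, there is a graph which entails a disjunction of $q$ D-connected statements.*

Unless P = NP, no efficient rule supplies the missing disjunctions.

**Theorem 2 (Hardness)** *Fix $q\ge2$ states per variable. It is coNP-hard to decide whether a given graph entails a given disjunction of statements.*

Completeness can instead be restored by adding states. A **route** is a directed path $(v_0,\dots,v_r)$, $r\ge0$, in which $v_0$ is a chance vertex, the others are deterministic, and there is no chord $v_j\to v_k$ with $k>j+1$. Its **label** is $(v_1,\dots,v_r)$ if $r\ge1$, and $(v_0)$ if $r=0$. Let $\ell(v)$ be the number of distinct labels of routes through $v$. For a chance vertex $s$, let $L(s)$ be the number of routes with $r\ge1$ inside $\{s\}^*$.

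**Theorem 3 (Existence)** *If $q_v\ge\ell(v)+2$ for every $v$, there is a system $f$ such that $P_{f,\theta}$ is faithful for Lebesgue-almost every $\theta$.*

**Theorem 4 (Necessity)** *If a faithful distribution exists, then $q_s\log_2q_s\ge2L(s)$ for every chance vertex $s$.*

Suppose that each deterministic vertex lies in the closure of a single chance vertex, and let $L=\max_sL(s)$. Then the least common number of states $q$ giving strong completeness satisfies $q\le L+3$ and $q\log_2q\ge2L$. For each such graph it is therefore known up to a logarithmic factor.

For arbitrary graphs, let $Q(d)$ be the least $q$ such that D-separation is strongly complete, with $q$ states per variable, for every graph with $d$ deterministic vertices. The number of chance vertices is unrestricted. Meek's theorem says that $Q(0)=2$.

**Theorem 5 (Strong completeness)** *For $d\ge3$,*
$$\frac3d\,3^{d/3}\ \le\ Q(d)\ \le\ 7\cdot3^{d/3}.$$

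## 3 INDEPENDENCE IN ALMOST ALL NETWORKS

The existence of a faithful distribution does not make faithfulness a reasonable assumption. For that one wants to know what happens for most systems. Choose $f$ uniformly at random, so that all entries of all the function tables are independent and uniform. For a statement $i$, let $p(i)$ be the probability that $i$ is false in $P_{f,\theta}$ for almost every $\theta$. By Lemma 9 below, the only alternative is that $i$ is true for every $\theta$.

Let $i$ be $A\perp\!\!\!\perp B\mid C$, and let $W$ consist of $A\cup B\cup C$ and its ancestors. In the moral graph of $W$, two vertices are adjacent if they lie in a common family $fa(w)$, $w\in W$. Call $U\subseteq W\setminus C$ a **bridge** if

1. every deterministic vertex of $U$ has a parent in $U$, and
2. $U$ contains a path from $A$ to $B$ in the moral graph of $W$.

A bridge exists exactly when $i$ is D-connected (Section 6.1). One should think of $U$ as the set of variables which can still vary once $X_C$ is known.

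Let $\partial U$ be the set of deterministic vertices of $W\setminus U$ with a parent in $U$. These must keep their values although their inputs change. For $T\subseteq D\cap W$ put $In(T)=pa(T)\setminus T$ and
$$\rho(U,T)=\frac{q(In(T))\;q(U\cap In(T))}{q(T\cap\partial U)}.$$
The numerator roughly counts pairs of inputs to $T$ which differ on $U$. The denominator counts the joint values of the outputs which have to coincide. The **collision index** of $i$ is
$$\kappa(i)=\max_{U\text{ a bridge}}\ \min_{\emptyset\ne T\subseteq D\cap W}\rho(U,T),$$
where an empty maximum is $0$ and an empty minimum is $\infty$.

**Theorem 6 (Threshold)** *Let every chance variable have at least three states, and let $q_{\min}=\min_{w\in D}q_w$. There is a constant $K$, depending only on $n$, such that every statement $i$ satisfies*
$$p(i)\le K\kappa(i)\qquad\text{and}\qquad 1-p(i)\le K\left(\kappa(i)^{-1/2}+q_{\min}^{-1}\right).$$

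**Corollary 7 (Zero–one law)** *Fix $G$ and let $q_v=N^{\alpha_v+o(1)}$ as $N\to\infty$, where the $\alpha_v$ are positive and linearly independent over the rationals. Then each $\kappa(i)$ tends to $0$ or to $\infty$. For a fraction of the systems tending to one, and for almost every $\theta$, the statements true in $P_{f,\theta}$ are exactly those with $\kappa(i)\to0$.*

Thus the rule "infer $i$ when $\kappa(i)\to0$" is sound and strongly complete for almost every system. For structural equation models with explicit noise variables, and a little more generally, the threshold gives back D-separation.

**Corollary 8 (Typical faithfulness)** *Suppose that every variable has $N$ states and that the deterministic vertices can be assigned distinct chance parents. Then all but a fraction $O(N^{-1/2})$ of the systems give a faithful distribution for almost every $\theta$.*

Two examples show how the rules can differ. First, let $s$ be the only parent of deterministic vertices $w_0,\dots,w_k$, all variables having $N$ states. The statement $s\perp\!\!\!\perp w_0\mid w_1,\dots,w_k$ has index $N^{2-k}$. For $k\ge3$ almost every system is unfaithful for all $\theta$, although faithful distributions exist for large $N$. For $k=2$ the birthday problem gives $p(i)\to1-e^{-1/2}$. So the critical range, where $\kappa$ is of constant order, cannot be included in a zero–one law.

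Second, take chance vertices $a,b,t$ with $a\to b$, and deterministic vertices $u,w$ with parent sets $\{a,t\}$ and $\{b,t\}$. Give $a,b$ each $N$ states, $t$ $N^3$ states, and $u,w$ each $N^4$ states. The statement $a\perp\!\!\!\perp b\mid t,u,w$ has index $1/N$, so it typically holds despite the edge. Yet typically neither $a$ nor $b$ is a function of $t,u,w$. Each value of the conditioning variables fixes at least one of them, but not always the same one. The new rule is therefore not d-separation given the variables that $C$ happens to determine.

## 4 FINAL REMARKS

Meek distinguished atomic from strong completeness and proved that multinomial networks have both properties. Deterministic variables separate the two, and Theorem 1 gives a strict hierarchy between them, with one level for each number of states. For learning from independence tests, Theorem 6 shows that knowing which variables are deterministic does not tell one which independences to expect. The relative sizes of the statespaces matter as well.

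I have not removed the factor of order $d$ in Theorem 5, nor described the critical range. I conjecture that $p(i)$ converges whenever each $q_v$ is a fixed positive integer power of $N$.

## 5 APPENDIX A — PROOF SKETCHES

Once the system is fixed, Meek's polynomial argument combines counterexamples to separate statements. The difficulty is to find one system which admits all of the counterexamples.

For Theorem 1, binary counterexamples are glued at a common zero state. For Theorem 3, the states are labels of routes, and routes which meet produce an error state. Conditioning on the absence of errors creates dependence along a chain of routes.

For Theorem 4, each route requires two configurations which differ exactly on that route. An entropy inequality shows that $m$ configurations serve at most $\frac12m\log_2m$ routes.

Theorem 6 adapts the moment method for small subgraphs of random graphs (Bollobás 1981), and the use of irrational exponents in Corollary 7 follows Shelah and Spencer (1988). Two further points are needed. A typical pair of configurations differing on a bridge yields a dependence, and larger collections of configurations do not lower the threshold.

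## 6 APPENDIX B — PROOFS

### 6.1 Reductions

**Lemma 9 (Meek's argument)** *Fix $f$. If each of finitely many statements is false in $P_{f,\theta}$ for some $\theta$, then all of them are false for almost every $\theta$.*

**Proof** — A statement is equivalent to the equations
$$P(x_A,x_B,x_C)P(x_C)=P(x_A,x_C)P(x_B,x_C).$$
These are polynomial in the free coordinates of $\theta$. For each of the statements, one equation is not an identity, so its solutions have measure zero (Okamoto 1973). Take the union of these null sets. □

Call $a\perp\!\!\!\perp b\mid C$ **elementary** if $C=C^*$ and $a,b\notin C$ are joined by a path which is active given $C$. If $A\perp\!\!\!\perp B\mid C$ is D-connected, then it implies, in every $P_{f,\theta}$, an elementary statement $a\perp\!\!\!\perp b\mid C^*$. To refute D-connected statements it is therefore enough to refute elementary ones.

If $C=C^*$, every vertex outside $C$ is the end of a directed path which starts at a chance vertex and avoids $C$. Indeed, each deterministic vertex outside $C$ has a parent outside $C$. A shortest such path is a route.

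Finally, for any statement, condition 1 forces a bridge to avoid $C^*$, and $W\setminus C^*$ satisfies condition 1. The ancestral set generated by $A\cup B\cup C^*$ is $W\cup C^*$, and the families of the added vertices lie in $C^*$. The moral graph criterion for d-separation (Lauritzen et al. 1990) now shows that a bridge exists exactly when the statement is D-connected.

### 6.2 Short disjunctions and hardness

The next lemma is the parity construction of Geiger et al. (1990). I include a proof of the form needed here.

**Lemma 10 (Geiger et al.)** *Every elementary statement is false in some binary network in which $f_w(0,\dots,0)=0$ for all $w\in D$.*

**Proof** — Say that a chance vertex $s\notin C$ *reaches* $u$ if there is a directed path, possibly trivial, from $s$ to $u$ with no vertex other than $u$ in $C$.

Cut an active path from $a$ to $b$ at its colliders. Each piece consists of two directed paths, possibly trivial, leaving a vertex outside $C$, and that vertex is reached from a chance vertex. Continue each collider along a directed path until it first meets $C$. This gives vertices $a=c_0,c_1,\dots,c_m=b$, with $c_1,\dots,c_{m-1}\in C$, and chance vertices $s_1,\dots,s_m$ such that $s_j$ reaches $c_{j-1}$ and $c_j$.

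Take such a sequence with $m$ least. Then $s_j$ reaches $c_k$ only for $k\in\{j-1,j\}$. In particular the $s_j$ are distinct, as are the $c_k$.

Let $H$ be a minimal set of edges, none with its tail in $C$, containing directed paths from each $s_j$ to $c_{j-1}$ and $c_j$. Let $J(u)$ be the set of $j$ such that $H$ has a path from $s_j$ to $u$. I claim that $H$ has at most one path from $s_j$ to $c_k$. Otherwise two such paths enter some vertex $v$ by different edges $u\to v$ and $u'\to v$. Both $J(u)$ and $J(u')$ contain $j$ and lie in $\{k,k+1\}$, so they are nested, say $J(u)\subseteq J(u')$. Deleting $u\to v$ then changes no set $J(\cdot)$, contrary to minimality.

Let each variable be the sum modulo 2 of its parents in $H$, with an independent fair coin $\xi_j$ added at $s_j$. Then $X_a=\xi_1$, $X_b=\xi_m$, and $X_{c_j}=\xi_j+\xi_{j+1}$ for $0<j<m$. No edge of $H$ enters any other member of $C$, so those variables are zero. Given $X_C=0$, the variables $X_a$ and $X_b$ are the same fair coin. □

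**Proof of Theorem 1** — Take $k\le q-1$ D-connected statements, and name $k+1$ states of each variable $0,\dots,k$. Place the binary system which refutes the $j$th statement on the states $\{0,j\}$. The sets $\{0,j\}^{pa(w)}$ meet only in the zero tuple, where all the functions agree. So these systems extend to a single system $f$. A parameter concentrated on $\{0,j\}$ refutes the $j$th statement, and Lemma 9 refutes the disjunction. The converse is soundness.

For the last claim, let a chance root $s$ be the only parent of deterministic vertices $w_1,\dots,w_q$, and consider
$$\bigvee_{j=1}^q\ s\perp\!\!\!\perp w_j\mid w_1,\dots,w_{j-1}.$$
Each disjunct is D-connected. If the $j$th is false, then $w_1,\dots,w_j$ partition the states of $s$ strictly more finely than $w_1,\dots,w_{j-1}$ do. If all were false, $s$ would have at least $q+1$ states. □

**Proof of Theorem 2** — Let $\Pi$ be the set of partitions of a $q^2$-element set into at most $q$ blocks, ordered by refinement. Let $k$ be the size of its largest antichain. Distinct two-block partitions are incomparable, so $k\ge3$, and $k$-colorability is NP-complete (Garey and Johnson 1979).

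Given an undirected graph $\Gamma$, take chance roots $s,t$ and make each vertex of $\Gamma$ a deterministic vertex with parents $s,t$. Up to the names of states, a system assigns an arbitrary member of $\Pi$ to each vertex of $\Gamma$. The statement $\{s,t\}\perp\!\!\!\perp w\mid w'$ is false for some $\theta$ exactly when the partition of $w'$ does not refine that of $w$.

Form the disjunction of these statements over all ordered adjacent pairs. By Lemma 9 it is not entailed exactly when adjacent vertices can be given incomparable partitions. A $k$-coloring gives such an assignment, using an antichain. Conversely, $\Pi$ splits into $k$ chains (Dilworth 1950), so such an assignment gives a $k$-coloring. □

### 6.3 Constructing a faithful distribution

**Proof of Theorem 3** — Name the states of $v$ so that they include $0$, $\infty$ and the labels of the routes through $v$. Further states will not be used. Say that a collection of values *clashes* if it contains $\infty$ or two different labels. For $w\in D$ let $f_w$ return

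- $\infty$, if the values of the parents clash;
- the label $\lambda$, if they do not clash, some parent has value $\lambda$, and $w$ occurs in $\lambda$;
- $0$ otherwise.

By Lemma 9 it suffices to refute each elementary statement $a\perp\!\!\!\perp b\mid C$ by a choice of $\theta$. Let $W$ consist of $\{a,b\}\cup C$ and its ancestors.

*A chain of routes.* Say that two routes in $W\setminus C$ *touch* if some family $fa(w)$, $w\in W$, meets both. Every vertex of $W\setminus C$ lies on a route in $W\setminus C$. The non-colliders of an active path, including its ends, lie in $W\setminus C$, and successive ones share a family. Hence there are routes $\pi_0,\dots,\pi_m$ in $W\setminus C$ such that $a\in\pi_0$, $b\in\pi_m$, and consecutive routes touch.

Choose $m$ least and, subject to that, the total length least. Then the routes are distinct and only consecutive ones touch. Also $a$ lies only on $\pi_0$, and $b$ only on $\pi_m$.

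The labels are distinct as well. Two routes with the same label touch, so they would be $\pi_j$ and $\pi_{j+1}$, differing only in their first vertices. Let $s$ be the first vertex of $\pi_{j+1}$. The route $(s)$ touches $\pi_j$ through the family of the first deterministic vertex. If $j+1<m$, it also touches $\pi_{j+2}$, because $\pi_j$ does not. If $j+1=m$, then $s=b$. So $(s)$ could replace $\pi_{j+1}$, reducing the total length.

*The parameter.* Each chance vertex $s$ independently draws a proposal, uniformly from $0$ and the labels of those $\pi_j$ which start at $s$. It takes the value $\infty$ if the proposal and the values of its parents together clash. Otherwise it takes the proposed value. Let $S$ be the set of routes proposed, and let $E$ be the event that $X_C=0$, $X_a\ne\infty$ and $X_b\ne\infty$.

Suppose that no two routes of $S$ touch. Each family in $W$ then meets at most one of them. By induction along the graph, every route of $S$ carries its label at all of its vertices, and the rest of $W$ is zero. So $E$ occurs.

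Conversely, suppose that $E$ occurs. The value $\infty$ passes to all descendants, so it appears nowhere in $W$. Thus every route of $S$ carries its label throughout, and no family in $W$ contains two different labels. So no two routes of $S$ touch.

Each set of pairwise non-touching routes arises from exactly one vector of proposals. Given $E$, therefore, $S$ is uniform over the subsets of $\{\pi_0,\dots,\pi_m\}$ with no two consecutive members. Moreover $X_a$ and $X_b$ record whether $\pi_0$ and $\pi_m$ belong to $S$. The table $P(X_a,X_b,X_C=0)$ thus has a $2\times2$ submatrix which is a positive multiple of
$$\begin{pmatrix}1&1\\1&0\end{pmatrix}^m.$$
This matrix is nonsingular, so the statement is false. □

### 6.4 Counting states

**Proof of Theorem 4** — Let $Z=\{s\}^*$, and let $S_0$ be the support of $X_Z$ in a faithful distribution. Every vertex of $Z\setminus\{s\}$ is deterministic and has all its parents in $Z$. Say that a route in $Z$ is *realized* in $S\subseteq S_0$ if two points of $S$ differ exactly on that route.

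Every route $\pi=(s,v_1,\dots,v_r)$ in $Z$ with $r\ge1$ is realized in $S_0$. Indeed, $\pi$ avoids the closure of $Z\setminus\pi$, so $s\perp\!\!\!\perp v_r\mid Z\setminus\pi$ is D-connected and hence false. Thus two points of $S_0$ agree off $\pi$ and differ at $v_r$. Each $v_j$ has only one parent on $\pi$, so the points differ all along $\pi$.

Put $g(m)=\frac12m\log_2m$. For a route $\sigma$ in $Z$ ending at $v$, let $F(\sigma)$ be the set of vertices in $Z\setminus\sigma$ with a parent in $\sigma\setminus\{v\}$.

*Claim.* If $S\subseteq S_0$ is constant on $F(\sigma)$ and has $m\ge1$ different values at $v$, then at most $g(m)$ routes extending $\sigma$, counting $\sigma$ itself, are realized in $S$.

The theorem is the case $\sigma=(s)$, $S=S_0$. I prove the claim by downward induction on the length of $\sigma$.

Let $w_1,\dots,w_k$ be the children of $v$ in $Z\setminus F(\sigma)$, where possibly $k=0$. The one-step extensions of $\sigma$ are the routes $\sigma w_j$, and
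$$F(\sigma w_j)=F(\sigma)\cup\{w_h:h\ne j\}.$$
On $S$, the value at $v$ determines every coordinate outside $\sigma$. This follows by induction along the graph, since a vertex of $Z$ outside $\sigma\cup F(\sigma)$ has all its parents in $(Z\setminus\sigma)\cup\{v\}$. So the projection $\mathcal Y$ of $S$ onto $(w_1,\dots,w_k)$ has at most $m$ points. It has at most $m-1$ if $\sigma$ is realized in $S$.

A *$j$-line* is a maximal subset of $\mathcal Y$ which is constant in all coordinates but the $j$th. A route extending $\sigma w_j$ contains no other $w_h$, because it has no chords. A pair realizing it therefore lies over one $j$-line. Apply the induction hypothesis to the part of $S$ over each line. The number of proper extensions realized in $S$ is then at most
$$\sum_j\ \sum_{j\text{-lines }\Lambda}g(|\Lambda|)=\frac{|\mathcal Y|}{2}\sum_jH(Y_j\mid Y_h,\,h\ne j)\le\frac{|\mathcal Y|}{2}H(Y)=g(|\mathcal Y|).$$
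Here $Y$ is uniform on $\mathcal Y$ and $H$ is entropy in bits. The inequality (Han 1978) follows from the chain rule. Since $g(m-1)+1\le g(m)$ for $m\ge2$, the claim follows whether or not $\sigma$ is realized. □

**Proof of Theorem 5** — For the lower bound, write $d=3m+r$ with $0\le r\le2$. Take a chance root $s$, followed by $m$ layers of three deterministic vertices and a last layer of $r$. Include all edges from each layer to the next, counting $\{s\}$ as a layer. Every directed path from $s$ is a route, so $L(s)\ge(1+r)3^m\ge3^{d/3}$. If $q<(3/d)3^{d/3}$, then $q<3^{d/3}$ and
$$q\log_2q<(\log_23)\,3^{d/3}<2L(s).$$
By Theorem 4 there is no faithful distribution.

For the upper bound, let $h(t)$ be the largest number of chordless directed paths, including the trivial one, from a vertex of an acyclic graph with $t$ other vertices. I claim that $h(t)\le3^{t/3+1}-1$. This is clear for a vertex without children. If the vertex has $k\ge1$ children, a chordless path through one avoids the others. By induction the number of paths is at most
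$$1+k\,h(t-k)\le1-k+k\,3^{(t-k)/3+1}.$$
For $k\ge2$ the claim follows from $k\le3^{k/3}$. For $k=1$ it follows from $3(3^{1/3}-1)>1$.

Summing over starting vertices in a topological order, $D$ contains at most
$$\sum_{t=0}^{d-1}3^{t/3+1}\le7(3^{d/3}-1)$$
chordless directed paths. Every label at $v$, except possibly $(v)$, is one of these. So $\ell(v)+2\le7\cdot3^{d/3}$, and Theorem 3 applies. □

### 6.5 Random systems

Fix the statement $i$ and write $\kappa=\kappa(i)$. Implied constants depend only on $n$. For a bridge $U$, let $T_U$ be the set of $w\in T$ whose family meets $U$. It is the disjoint union of $T\cap U$ and $T\cap\partial U$, so
$$\rho(U,T)=\frac{q(fa(T))}{q(T)}\cdot\frac{q(U\cap fa(T))}{q(T_U)},\qquad\rho(U,\emptyset)=1.\tag{1}$$

**Lemma 11** $p(i)=O(\kappa)$.

**Proof** — We may assume that $\kappa<1$. Suppose that $X_A$ and $X_B$ are dependent given $X_C=c$ in $P_{f,\theta}$. Let $U$ be the set of vertices of $W$ which are not constant given $X_C=c$. It satisfies condition 1. The conditional law of $X_U$ is a product of factors on the sets $fa(w)\cap U$, $w\in W$. So different components of $U$ in the moral graph are independent, and condition 2 holds too.

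Choose one point of the conditional support and, for each $v\in U$, another which differs from it at $v$. Allowing repeats, we obtain $n+1$ assignments to $W$ which obey $f$ and which together vary exactly on $U$. It suffices to show, for each bridge $U$, that such a list exists with probability $O(\kappa)$.

Choose $T\subseteq D\cap W$ to minimize $\rho(U,T)$ over all subsets. Then $\rho(U,T)\le\kappa$. Restrict the list to $fa(T)$ and fix its pattern, that is, which assignments agree at each vertex. There are $O(1)$ patterns.

If $v$ takes $k_v$ different values in the pattern, at most $\prod_vq_v^{k_v}$ lists have that pattern. A list which can obey $f_w$ prescribes at least $\max_{v\in fa(w)}k_v$ distinct entries of its table. Put
$$U_j=\{v\in fa(T):k_v>j\},\qquad T_j=\{w\in T:fa(w)\cap U_j\ne\emptyset\}.$$
The expected number of lists with this pattern which obey $f_w$ for all $w\in T$ is at most
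$$\prod_{j\ge0}\frac{q(U_j)}{q(T_j)}.$$
By (1), the factors for $j=0,1$ multiply to $\rho(U,T)$.

For $j\ge2$ we have $U_j\subseteq U$. Deleting $T_j$ from $T$ removes all of $U_j$ from both numerators in (1), and removes exactly $T_j$ from both denominators. By minimality,
$$\rho(U,T)\le\rho(U,T\setminus T_j)\le\rho(U,T)\,\frac{q(T_j)^2}{q(U_j)^2}.$$
Hence each remaining factor is at most 1, and the expectation is at most $\kappa$. □

For the other bound we may assume that $\kappa\ge1$. Fix a bridge $U$ attaining $\kappa$. A **pair** $(x,x')$ consists of two assignments to $W$ which differ exactly on $U$. It is a **solution** if both assignments obey $f$. Let $M$ be the number of solutions and $\mu=\mathbb EM$.

**Lemma 12** *We have $\mu>0$ and $\Pr(M<\mu/2)=O(\kappa^{-1/2})$.*

**Proof** — A pair is specified by filling one slot for each vertex of $W\setminus U$ and two slots, with different values, for each vertex of $U$. Being a solution imposes one equation for each $w\in D\cap W$ whose family misses $U$. For every other $w\in D\cap W$ it imposes two. These two concern different entries of $f_w$, because $w$ has a parent in $U$.

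Give each slot or equation belonging to $v$ the weight $q_v$. Let $R$ be the product of all slot weights divided by the product of all equation weights. Then $\mu\ge2^{-n}R>0$.

For a set $H$ of equations, let $r(H)$ be the product of the weights of the slots occurring in $H$, divided by the product of the weights of the equations in $H$. The function $\log r$ is submodular, being a weighted coverage function minus an additive one.

Let $\bar H$ be the image of $H$ under the exchange of $x$ and $x'$. A set with $H=\bar H$ consists of all the equations of some $T$, and then $r(H)=\rho(U,T)$ by (1). Thus for every nonempty $H$,
$$r(H)^2=r(H)\,r(\bar H)\ge r(H\cup\bar H)\,r(H\cap\bar H)\ge\kappa.$$

Condition on one pair being a solution. Pairs which consult none of its table entries are unaffected. For any remaining pair, including the first pair itself, let $H\ne\emptyset$ be the set of its equations which consult those entries. It can be a solution only if these equations repeat equations of the first pair. This leaves at most two values for each slot occurring in $H$. Its other equations hold independently with their original probabilities.

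The conditional expected number of solutions with a given $H$ is therefore $O(R/r(H))=O(\mu\kappa^{-1/2})$. Summing over $H$ and over the first pair gives $\operatorname{Var}M=O(\mu^2\kappa^{-1/2})$. Chebyshev's inequality finishes the proof. □

Relative to a pair, call the values $x_v,x'_v$ and the parent tuples $x_{pa(v)},x'_{pa(v)}$ **proper**. Call all other values and tuples **stray**. For each chance vertex of $W$ fix a stray value $z_v$, depending only on the pair. This uses $q_v\ge3$.

Assign to each chance vertex of $W$ one of $x_v,x'_v,z_v$, and compute the deterministic vertices of $W$ by $f$. Call a solution **clean** if, for every such assignment, each deterministic vertex with a stray parent tuple receives a stray value.

**Lemma 13** *If a clean solution exists, then $i$ is false in $P_{f,\theta}$ for some $\theta$.*

**Proof** — Define the table of a chance vertex $v\in W$ as follows. It returns $x_v$ on $x_{pa(v)}$ and $x'_v$ on $x'_{pa(v)}$, choosing between them by a fair coin if the two tuples coincide. It returns $z_v$ on stray tuples. Then both $x$ and $x'$ have positive probability.

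At every vertex of $W$, a stray tuple now produces a stray value. A stray value in turn gives every child in $W$ a stray tuple. So if all values on $A\cup B\cup C$ are proper, then all values and tuples in $W$ are proper. In that case each family in $W$ agrees entirely with $x$ or entirely with $x'$. Following the moral path in $U$ from some $a\in A$ to some $b\in B$, we find that $X_a=x_a$ if and only if $X_b=x_b$.

Thus $(x_A,x'_B,x_C)$ has probability zero. But $x_C=x'_C$, so $(x_A,x_C)$ and $(x'_B,x_C)$ both have positive probability. □

**Proof of Theorem 6** — The first bound is Lemma 11. For the second, condition on a given pair being a solution. The table entries at stray tuples remain independent and uniform. Consider any of the at most $3^n$ assignments in the definition of a clean solution. It consults each $f_w$ once, at an entry determined by the tables of earlier vertices. A stray entry holds a proper value with probability at most $2/q_w$.

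So the solution is unclean with probability at most $2n3^n/q_{\min}$. By Markov's inequality, the probability that there are at least $\mu/2$ unclean solutions is $O(q_{\min}^{-1})$. By Lemma 12, a clean solution exists except with probability $O(\kappa^{-1/2}+q_{\min}^{-1})$. Apply Lemmas 13 and 9. □

**Proof of Corollary 7** — For nonempty $T$, the set $In(T)$ is nonempty and disjoint from $T$. So $\rho(U,T)=N^{\beta+o(1)}$, where $\beta$ is a nontrivial integer combination of the $\alpha_v$, and hence $\beta\ne0$. Each $\kappa(i)$ therefore tends to $0$ or $\infty$. Apply Theorem 6 to the finitely many statements. □

**Proof of Corollary 8** — Let $U$ be any bridge and let $T$ be nonempty. The assigned chance parents give $q(In(T))\ge N^{|T|}$. If $T\cap\partial U$ is empty, then $\rho(U,T)\ge N$. Otherwise some vertex of $T$ has a parent in $U$. Following parents within $U$ until we leave $T$ gives a vertex of $U\cap In(T)$, and again $\rho(U,T)\ge N$. So every D-connected statement has $\kappa\ge N$, and Theorem 6 applies. □
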